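\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[2]

\begin{document}

\title{Ties and randomization in the Neyman--Pearson lemma\\ for smooth convex time-homogeneous $g$-probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. The Neyman--Pearson lemma for $g$-probabilities leaves the optimal test undetermined on the set of ties, where the least favourable likelihood ratio equals its threshold. We determine when ties occur and when they force randomization. The two generators $f,g$ are deterministic convex functions of $z\in\R^d$ with Lipschitz gradients, which vanish at the origin and have different gradients there. The optimal test is unique, and its nature depends only on $H(z)=g(z)+f(-z)$. Ties have positive probability if and only if $H$ is bounded below. In that case the test is not a function of the terminal likelihood ratio. The test is nonrandomized if and only if $\sum_k r_k^4/(r_1^2+\dots+r_k^2)^2=\infty$, where $r_k$ is the norm of the minimizer of $H(z)+2^{-k-1}|z|^2$. Nonrandomized tests approach the optimal value if and only if $\liminf_{|z|\to\infty}H(z)/|z|^2=0$. The main tool is a conservation law obtained by perturbing the time horizon.

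\medskip
\textbf{AMS subject classifications.} 93E20, 60H10, 62F03, 62F35

\section{Introduction}

A statistician who observes a Brownian path with ambiguous drift may measure the two errors of a test $\xi$ by two $g$-expectations \cite{peng}. This gives the problem
\begin{equation}\label{intro}
\text{minimize }\E_f[1-\xi]\quad\text{subject to}\quad \E_g[\xi]\le\pi_0,\quad 0\le\xi\le1 .
\end{equation}
Ji and Zhou \cite{jizhou} proved a Neyman--Pearson lemma for \eqref{intro} with Lipschitz generators. Luo, Schied and Xue \cite{lsx} extended the underlying terminal perturbation method to quadratic generators and applied it to testing, partial hedging and fundraising. For convex generators the conclusion is that an optimal test has the form
\begin{equation}\label{np}
\xi^*=I_{\{n_T>vm_T\}}+b\,I_{\{n_T=vm_T\}} .
\end{equation}
Here $m_T$ and $n_T$ are the densities of a least favourable pair, $v>0$ is a threshold, and $b$ is an unspecified random variable.

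How much \eqref{np} says depends on the set of ties $S=\{n_T=vm_T\}$. If $S$ is null, then \eqref{np} is a likelihood ratio test. Otherwise $b$ cannot be chosen freely, since $m$ and $n$ depend on it. For linear expectations ties are harmless: $b$ can be taken constant, and on an atomless space it can also be taken to be an indicator \cite{dww}. Three questions therefore arise. When do ties occur? When is the optimal test an indicator? When is something lost by using only indicators?

General duality results for composite hypotheses, such as those of Cvitani\'c and Karatzas \cite{ck} and Larsson, Ruf and Ramdas \cite{lrr}, do not decide these questions. Huber and Strassen \cite{hs} obtained likelihood ratio tests for $2$-alternating capacities. In static models with relative entropy neighbourhoods, Levy \cite{levy} and G\"ul and Zoubir \cite{gz} computed minimax tests that randomize on a set of ties. The closest dynamic phenomenon we know of is due to Carmona, Delarue, Espinosa and Touzi \cite{cdet}. For a forward-backward system from emissions markets, they showed that the forward component puts an atom at the discontinuity of the terminal condition. In that system the backward component acts on the drift of the forward one. In ours it acts on the volatility. We are not aware of an earlier necessary and sufficient condition on the generators for any of the three questions.

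In this paper we answer all three for deterministic, time-homogeneous convex generators with Lipschitz gradients, in any dimension. We exclude only the case $\nabla f(0)=\nabla g(0)$, where no test does better than ignoring the data. Let $H(z)=g(z)+f(-z)$ and let $\Sigma$ be the series in \eqref{series} below. The optimal test is unique, and there are exactly four regimes. They do not depend on the level or on the horizon.
\begin{center}\small
\begin{tabular}{c|l|c|c|c}
 & condition & $P(S)$ & $\xi^*$ is an indicator & indicators are $\eps$-optimal\\ \hline
I & $\inf H=-\infty$ & $=0$ & yes & yes\\
II & $\inf H>-\infty$, $\Sigma=\infty$ & $>0$ & yes & yes\\
III & $\Sigma<\infty$, $\liminf H(z)/|z|^2=0$ & $>0$ & no & yes\\
IV & $\liminf H(z)/|z|^2>0$ & $>0$ & no & no
\end{tabular}
\end{center}
Outside regime I, no constant $b$ is optimal. In regimes III and IV the values of $b$ fill $[0,1]$. The border between II and III is delicate: if $d=1$ and $H'(z)=-\exp(-(\log z)^\beta)$ for large $z$, with $\beta>1$, the optimal test is an indicator exactly when $\beta\le2$.

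Perturbing the terminal value gives \eqref{np}. We add two further perturbations. Reflecting the Brownian increments on a short interval aligns the volatilities in the optimality system. Changing the horizon shows that minus the Hamiltonian equals $|\inf H|$ times the conditional probability of a tie, whenever $\inf H$ is finite. This is a stochastic counterpart of the constancy of the Hamiltonian in autonomous control problems. The series criterion then follows from two barriers, modelled on the travelling waves and the pressure variable of nonlinear diffusion \cite{vazquez}. The arguments use time-homogeneity and the constant bounds on $\xi$. We make no claim for random or nonconvex generators, or for random bounds.

Section 2 contains the model, the main theorem and its proof. Section 3 shows that all four regimes occur and treats a fundraising problem.

\section{Problem formulation}

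\subsection{Notation}

Let $W$ be the coordinate process on $d$-dimensional Wiener space, with Wiener measure $P$ and completed filtration $\{\F_t\}_{t\ge0}$. A \emph{test} with horizon $T$ is an $\F_T$-measurable random variable with values in $[0,1]$. It is \emph{nonrandomized} if its values lie in $\{0,1\}$. For $\theta\in\R^d$, $E^\theta$ is the expectation under which $W$ has drift $\theta$ up to the horizon. A subscript $t$ on a linear expectation means conditioning on $\F_t$. Relations between processes hold $P\otimes dt$-a.e. The constant $C$ may change from line to line, and $f^*$ is the convex conjugate of $f$.

We use the following standard facts.
\begin{itemize}
\item[(F1)] If $g(0)=0$ and $|g(z)-g(z')|\le C(1+|z|+|z'|)|z-z'|$, the BSDE $dy=-g(z)dt+z\cdot dW$, $y(T)=\xi\in L^\infty(\F_T)$, has a unique solution with $y$ bounded and $z\in\mathrm{BMO}$. The norms are bounded in terms of $C,T,\|\xi\|_\infty$, and the comparison theorem holds \cite{kob,be}. We write $\E_g[\xi]=y(0)$. Freezing the path on $[0,t]$ gives, for almost every frozen path, the solution with horizon $T-t$ for the frozen terminal value.
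\item[(F2)] The stochastic exponential of a continuous BMO martingale is a martingale bounded in $L^p$ for some $p>1$. The associated change of measure preserves BMO, with equivalent norms. All constants depend only on a bound for the BMO norm \cite{kaz}.
\item[(F3)] Given the past at a stopping time, the subsequent increments of a continuous local martingale are those of a Brownian motion, possibly on a larger space, run with the clock of the quadratic variation \cite[Chapter V]{ry}.
\item[(F4)] Let $\chi$ be a bounded It\^o process on a stochastic interval, with volatility $\eta$ and drift at least $-K|\eta|^2$ for a constant $K>0$. Then $e^{2K\chi}$ is a submartingale. So $\chi$ cannot start strictly above a level and almost surely end at that level.
\end{itemize}

\subsection{Assumptions and model formulation}

\begin{assumption}\label{ass}
The functions $f,g:\R^d\to\R$ are convex, their gradients are Lipschitz with constant $L>0$, $f(0)=g(0)=0$, and $s_0:=|\nabla g(0)-\nabla f(0)|>0$.
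\end{assumption}

This assumption is in force throughout Section 2. For $T>0$ and $\pi_0\in(0,1)$ we study
\begin{equation}\label{problem}
\left\{\begin{aligned}\inf_{\xi}&\ \E_f[1-\xi]\\ s.t.&\ \E_g[\xi]\le\pi_0\end{aligned}\right.
\end{equation}
over all tests with horizon $T$. To a test $\xi$ we attach the system
\begin{equation}\label{system}
\left\{\begin{aligned}
dy_1&=-f(z_1)dt+z_1\cdot dW,& y_1(T)&=1-\xi,&\qquad dn&=n\nabla f(z_1)\cdot dW,& n_0&=1,\\
dy_2&=-g(z_2)dt+z_2\cdot dW,& y_2(T)&=\xi,& dm&=m\nabla g(z_2)\cdot dW,& m_0&=1.
\end{aligned}\right.
\end{equation}
By comparison, $0\le y_i\le1$ and, for $\theta,\theta'\in\R^d$ with $f^*(\theta),g^*(\theta')<\infty$,
\begin{equation}\label{linear}
y_1(t)\ge E^\theta_t[1-\xi]-(T-t)f^*(\theta),\qquad y_2(t)\ge E^{\theta'}_t[\xi]-(T-t)g^*(\theta').
\end{equation}
The penalties $f^*$ and $g^*$ are nonnegative, and they vanish exactly at $\nabla f(0)$ and $\nabla g(0)$ respectively.

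\begin{remark}
If $\nabla f(0)=\nabla g(0)$, then \eqref{linear} gives $\E_f[1-\xi]+\E_g[\xi]\ge1$, so the constant test $\pi_0$ is optimal. This includes the pair $\gamma|z|^2$, $\eta|z|^2$ considered in \cite[Section 3.3]{lsx}.
\end{remark}

Put $H(z)=g(z)+f(-z)$. By Fenchel duality,
\[
\kappa:=-\inf H=\min_{\theta\in\R^d}\{f^*(\theta)+g^*(\theta)\}\in(0,\infty].
\]
Thus $\kappa<\infty$ means that some drift has finite penalty under both hypotheses. For $w>0$ let $R(w)$ be the norm of the minimizer of $H(z)+\frac w2|z|^2$, and set
\begin{equation}\label{series}
r_k=R(2^{-k}),\qquad \Sigma=\sum_{k=1}^\infty\Big(\frac{r_k^2}{r_1^2+\dots+r_k^2}\Big)^2 .
\end{equation}
For $v>0$ let
\[
J(T,v)=\inf_\xi\{\E_f[1-\xi]+v\E_g[\xi]\},
\]
where $\xi$ runs over all tests with horizon $T$. A minimizer is called \emph{$v$-optimal}.

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds, $T>0$ and $\pi_0\in(0,1)$. Problem \eqref{problem} has a unique solution $\xi^*$, and there is a unique $v>0$ for which $\xi^*$ has the form \eqref{np}. Let $S=\{n_T=vm_T\}$.
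\begin{itemize}
\item[(i)] If $\kappa=\infty$, then $P(S)=0$. If $\kappa<\infty$, then $0<P(S)<1$, the test $\xi^*$ is not a.s.\ constant on $S$, and
\[
E[n_TI_S]=-\frac1\kappa\,\partial_TJ(T,v).
\]
\item[(ii)] If $\Sigma=\infty$, then $\xi^*$ is nonrandomized. If $\Sigma<\infty$, the support of the law of $\xi^*$ is $[0,1]$.
\item[(iii)] The infimum in \eqref{problem} over nonrandomized tests equals $\E_f[1-\xi^*]$ if and only if
\[
\liminf_{|z|\to\infty}H(z)/|z|^2=0 .
\]
\end{itemize}
\end{theorem}

The proof occupies the rest of this section. We begin with a deterministic lemma. For $\lambda>0$ put $H_\lambda(z)=g(z)+f(-\lambda z)/\lambda$, and let $R_\lambda(w)$ be the norm of the minimizer of $H_\lambda(z)+\frac w2|z|^2$. Define
\[
G(w)=\int_w^1R(u)^2\frac{du}u\quad(0<w\le1),\qquad \rho=R\circ G^{-1}.
\]
By part (a) below, $G$ is a decreasing bijection onto $[0,\infty)$, and $\rho\ge R(1)>0$ is nondecreasing.

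\begin{lemma}\label{tik}
(a) $R_\lambda$ is positive, continuous and nonincreasing, and $wR_\lambda(w)$ is nondecreasing. If $\sigma=\nabla H_\lambda(z)$ satisfies $z\cdot\sigma=-|z||\sigma|$, then $|\sigma|\le s_0$ and
\begin{equation}\label{anti}
\big(|z|-R_\lambda(w)\big)\big(|\sigma|-wR_\lambda(w)\big)\le0\quad\text{for all }w>0 .
\end{equation}
(b) If $L(\lambda-1)^2\le w$, then $R(w)/2\le R_\lambda(w)\le2R(w)$.

\noindent(c) For each $c>0$, $\Sigma=\infty$ if and only if $\int_0^1\rho(c/h)^2dh=\infty$. If $\Sigma<\infty$, then $R(w)^2=o(G(w))$ as $w\downarrow0$.
\end{lemma}

\begin{proof}
(a) Let $(z,\sigma)$ and $(z',\sigma')$ be two pairs as in the statement. Monotonicity of the gradient gives
\[
0\le(\sigma-\sigma')\cdot(z-z')\le-(|\sigma|-|\sigma'|)(|z|-|z'|).
\]
The origin gives such a pair, with $|\sigma|=s_0$. So does the minimizer for $w$, at which $\sigma=-wz$, and this minimizer is not the origin. All claims follow, continuity being a consequence of the two monotonicity properties.

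(b) Let $z$ and $\bar z$ be the minimizers for $H_\lambda$ and $H$, and put $\delta=\nabla f(-\bar z)-\nabla f(-\lambda z)$. Subtract the first order conditions and multiply by $z-\bar z$. Since $f$ is convex with $L$-Lipschitz gradient, $\delta\cdot(\lambda z-\bar z)\ge|\delta|^2/L$. Hence
\[
w|z-\bar z|^2\le-\delta\cdot(z-\bar z)\le-|\delta|^2/L+|\lambda-1||\delta||z|\le\tfrac L4(\lambda-1)^2|z|^2 .
\]
So $|z-\bar z|\le|z|/2$.

(c) Let $2^{-k-1}\le w\le2^{-k}$ with $k\ge1$. By (a), $R(w)$ and $G(w)$ agree with $r_k$ and $r_1^2+\dots+r_k^2$ up to absolute factors. Hence $\Sigma$ converges together with $\int_0^{1/2}R^4G^{-2}\,dw/w$. Now substitute $G(w)=c/h$. The last claim holds because the terms of a convergent series tend to zero.
\end{proof}

\subsection{Terminal perturbation and reflection}

Given a test $\xi$ and $v>0$, put
\begin{gather*}
dQ=n_T\,dP,\qquad \lambda=vm/n,\qquad \sigma=\nabla g(z_2)-\nabla f(z_1),\\
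p_1=f^*(\nabla f(z_1)),\qquad p_2=g^*(\nabla g(z_2)).
\end{gather*}
Since $p_1=z_1\cdot\nabla f(z_1)-f(z_1)$, and similarly for $p_2$, we have $0\le p_i\le L|z_i|^2$. Under $Q$, the process $B=W-\int\nabla f(z_1)dt$ is a Brownian motion, $\lambda$ is a martingale, and
\begin{equation}\label{underQ}
d\lambda=\lambda\sigma\cdot dB,\qquad dy_1=p_1dt+z_1\cdot dB,\qquad dy_2=(p_2-z_2\cdot\sigma)dt+z_2\cdot dB .
\end{equation}
Let $(y_i',z_i')$ belong to another test $\xi'$, possibly with another horizon. On the common time interval, It\^o's formula shows that
\begin{equation}\label{dual}
y_1'+\lambda y_2'\quad\text{has $Q$-drift}\quad p_1+\lambda p_2-\beta_1-\lambda\beta_2 .
\end{equation}
Here $\beta_1=f(z_1')-f(z_1)-\nabla f(z_1)\cdot(z_1'-z_1)$, and $\beta_2$ is defined in the same way from $g$. Thus $0\le\beta_i\le\frac L2|z_i'-z_i|^2$. The process in \eqref{dual} is dominated by $1+\lambda$ and its drift is integrable by (F2), so its local martingale part is a martingale.

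The next lemma is the known Neyman--Pearson lemma of \cite{jizhou,lsx}. We include a short proof for our setting.

\begin{lemma}\label{nplemma}
A $v$-optimal test exists for each $v>0$. A test $\xi$ is $v$-optimal if and only if
\begin{equation}\label{foc}
\xi=1\ \text{ on }\{\lambda_T<1\},\qquad \xi=0\ \text{ on }\{\lambda_T>1\}.
\end{equation}
Problem \eqref{problem} has a solution, and there is $v>0$ such that every solution is $v$-optimal and satisfies $\E_g[\xi]=\pi_0$.
\end{lemma}

\begin{proof}
Under $m_TdP$ the process $y_2'-y_2$ has drift $-\beta_2$. It is therefore a supermartingale, and $e^{L(y_2'-y_2)}$ is a submartingale. Thus
\begin{equation}\label{twosided}
E[m_T(\xi'-\xi)]\le\E_g[\xi']-\E_g[\xi]\le L^{-1}\log E\big[m_Te^{L(\xi'-\xi)}\big],
\end{equation}
and likewise for $f$. The first inequality shows that both functionals are convex and weak$^*$ lower semicontinuous. The set of tests is weak$^*$ compact, so minimizers exist.

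By \eqref{twosided}, the derivative of the convex functional $\E_f[1-\cdot]+v\E_g[\cdot]$ at $\xi$ in the direction $\xi'-\xi$ is $E^Q[(\lambda_T-1)(\xi'-\xi)]$. This is nonnegative for all tests $\xi'$ exactly when \eqref{foc} holds.

Since $\E_g[0]<\pi_0$, problem \eqref{problem} has a Lagrange multiplier $v\ge0$. If $v=0$, a solution satisfies $\E_f[1-\xi]=0$. Then $\xi=1$ by \eqref{linear}, which is infeasible. So $v>0$ and the constraint binds.
\end{proof}

From now on $\xi$ is $v$-optimal, and
\[
S=\{\lambda_T=1\},\qquad q_t=Q(S|\F_t).
\]
By (F1) and \eqref{foc}, freezing the path on $[0,t]$ gives a.s.\ a $\lambda_t$-optimal test with horizon $T-t$. Moreover,
\begin{equation}\label{late}
\xi\text{ is not $\F_t$-measurable for any }t<T .
\end{equation}
Otherwise $z_1=z_2=0$ and $|\sigma|=s_0$ after time $t$, and both events in \eqref{foc} would have positive conditional probability.

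For any test $\xi'$ with horizon $T$, \eqref{dual} and \eqref{foc} show that
\begin{equation}\label{gap}
D=(y_1'-y_1)+\lambda(y_2'-y_2)\quad\text{is a nonnegative $Q$-supermartingale},
\end{equation}
since $D_T=(\lambda_T-1)(\xi'-\xi)\ge0$. Next, \eqref{linear} with $\theta=\nabla f(0)$ and $\theta'=\nabla g(0)$ bounds $1-y_1(t)-y_2(t)$ by the total variation distance between the two drifted Wiener measures on $[t,T]$. This distance is at most $s_0\sqrt{T-t}$. Taking $\xi'=0$ and $\xi'=1$ in \eqref{gap}, we obtain
\begin{equation}\label{crude}
\max\big\{(\lambda_t-1)y_2(t),\ (\lambda_t^{-1}-1)y_1(t)\big\}\le1-y_1(t)-y_2(t)\le s_0\sqrt{T-t}.
\end{equation}
In particular, for $t$ near $T$, $\lambda_t$ is uniformly near $1$ on $\{\eps\le y_1(t)\le1-\eps\}$.

\begin{lemma}\label{align}
We have $z_1=-\lambda z_2$ and $z_2\cdot\sigma=-|z_2||\sigma|$. Consequently $\sigma=\nabla H_\lambda(z_2)$, $|\sigma|\le s_0$, and $y_2$ has nonnegative $Q$-drift.
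\end{lemma}

\begin{proof}
Let $t=s+h\le T$, and let $\Theta$ be the measure preserving involution of Wiener space that changes the sign of the increments on $[s,t]$. It leaves the increments after $t$ unchanged. So the test $\xi'=\xi\circ\Theta$ has $y_i'=y_i\circ\Theta$ on $[t,T]$. Put $\Delta_i=y_i(t)\circ\Theta-y_i(t)$ and $\Delta_\lambda=\lambda_t\circ\Theta-\lambda_t$. The inequality $D_t\ge0$ and its composition with $\Theta$ give
\begin{equation}\label{refl}
0\le\Delta_1+\lambda_t\Delta_2\le-\Delta_\lambda\Delta_2 .
\end{equation}
By Lebesgue's differentiation theorem and Fubini's theorem, for a.e.\ $s$,
\[
y_i(t)-y_i(s)=z_i(s)\cdot(W_t-W_s)+o(\sqrt h)\quad\text{in probability as }h\downarrow0 .
\]
The same holds for $\lambda$ with volatility $\lambda_s\sigma_s$. Since $\Theta$ preserves $P$ and fixes $\F_s$-measurable variables, $\Delta_i=-2z_i(s)\cdot(W_t-W_s)+o(\sqrt h)$ in probability, and similarly for $\Delta_\lambda$.

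Divide \eqref{refl} by $\sqrt h$, divide its outer inequality by $h$, and let $h\downarrow0$. For a standard Gaussian vector $\mathcal N$ independent of $\F_s$ we get, at time $s$,
\[
(z_1+\lambda z_2)\cdot\mathcal N=0,\qquad(\sigma\cdot\mathcal N)(z_2\cdot\mathcal N)\le0\quad\text{a.s.}
\]
As $\mathcal N$ has full support, both identities follow. The consequences come from Lemma \ref{tik}(a) and \eqref{underQ}.
\end{proof}

\subsection{Horizon perturbation method}

Define the nonnegative process
\[
\mathfrak e=p_1+\lambda p_2+\tfrac12\lambda|z_2||\sigma| .
\]
With $\dot g(z)=g(z)-\frac12z\cdot\nabla g(z)$, and $\dot f$ defined likewise, Lemma \ref{align} gives
\begin{equation}\label{energy}
-\mathfrak e=\dot f(z_1)+\lambda\dot g(z_2)=f(z_1)+\lambda g(z_2)+\tfrac12\lambda|z_2||\sigma| .
\end{equation}

\begin{proposition}[Conservation law]\label{cons}
If $\kappa=\infty$, then $Q(S)=0$. If $\kappa<\infty$, then $\partial_TJ(T,v)=-\kappa Q(S)$ and
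\begin{equation}\label{law}
\mathfrak e_t=\kappa\,Q(S|\F_t),\qquad P\otimes dt\text{-a.e.}
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar e=T^{-1}E^Q\int_0^T\mathfrak e\,dt$, which is finite by (F2). By \eqref{dual} and \eqref{foc},
\begin{equation}\label{value}
J(T,v)=E^Q\Big[1\wedge\lambda_T-\int_0^T(p_1+\lambda p_2)dt\Big].
\end{equation}

\emph{Step 1: rescaling time.} By Brownian scaling, the problem with horizon $kT$ is the problem with horizon $T$ and generators $g_k(z)=kg(z/\sqrt k)$, $f_k(z)=kf(z/\sqrt k)$. We have $\partial_kg_k(z)=\dot g(z/\sqrt k)$ and $|\dot g(z)-\dot g(z')|\le C(1+|z|+|z'|)|z-z'|$. So for $k$ near $1$,
\[
|g_k(z)-g(z)-(k-1)\dot g(z)|\le C(k-1)^2(1+|z|^2).
\]
Let $(y^k,z^k)$ solve the BSDE with generator $g_k$ and terminal value $\xi$. The $z^k$ are bounded in BMO. Linearize $g(z^k)-g(z_2)$ and remove it by a change of measure. Then $y^k-y_2$ has drift $(g-g_k)(z^k)$ and terminal value $0$. By (F2), $|y^k-y_2|\le C|k-1|$. It\^o's formula for $(y^k-y_2)^2$ and (F2) then give $\|z^k-z_2\|_{\mathrm{BMO}}\le C|k-1|$.

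Under $m_TdP$, the drift of $y^k-y_2$ is $(g-g_k)(z^k)+O(|z^k-z_2|^2)$. Therefore
\[
\E_{g_k}[\xi]=\E_g[\xi]+(k-1)E\int_0^Tm\,\dot g(z_2)dt+O((k-1)^2).
\]
The same holds for $f$. Using $\xi$ as a competitor and recalling \eqref{energy}, we find
\begin{equation}\label{upper}
J(T\pm h,v)-J(T,v)\le\mp h\bar e+O(h^2),\qquad h\downarrow0 .
\end{equation}

\emph{Step 2: shortening the horizon.} Let $t=T-h$. A test with horizon $t$ has $y_1'(t)+\lambda_ty_2'(t)\ge1\wedge\lambda_t\ge E_t^Q[1\wedge\lambda_T]$. By \eqref{dual} and \eqref{value},
\begin{equation}\label{short}
J(T-h,v)-J(T,v)\ge E^Q\int_{T-h}^T(p_1+\lambda p_2)ds .
\end{equation}
We show that $\sigma$ is small near $T$ on $S$. Put $\Delta=\lambda_T/\lambda_t-1$. Then $E^Q_t\Delta=0$, and $E^Q_t\Delta^4\le Ch^2$ because $\sigma$ is bounded. On $S$, $\Delta$ equals the $\F_t$-measurable variable $\Delta_0=1/\lambda_t-1$. Hence
\[
q_t^2\Delta_0^2=\big(E_t^Q[\Delta I_{S^c}]\big)^2\le E^Q_t[\Delta^2I_{S^c}]\le Ch\sqrt{1-q_t}.
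\]
It follows that $q_tE_t^Q\Delta^2\le Ch\sqrt{1-q_t}$. Since $q_t\to I_S$ as $t\uparrow T$,
\[
E^Q\Big[q_t^2\,\frac1h\int_t^T\frac{\lambda_s^2}{\lambda_t^2}|\sigma_s|^2ds\Big]\le CE^Q\big[q_t\sqrt{1-q_t}\big]\longrightarrow0 .
\]
So $\sigma_{T-hu}\to0$ and $\lambda_{T-hu}\to1$ in $Q\otimes du$-measure on $S\times[0,1]$. For every fixed $z$, Fenchel's inequality gives
\[
p_1+\lambda p_2\ge(1\wedge\lambda)\big(\sigma\cdot z-H(z)\big).
\]
Insert this on $S$ in \eqref{short}, discard the nonnegative contribution of $S^c$, and use bounded convergence. We obtain
\begin{equation}\label{left}
\liminf_{h\downarrow0}\frac{J(T-h,v)-J(T,v)}h\ge-H(z)Q(S)\quad\text{for all }z .
\end{equation}
By \eqref{upper}, $Q(S)=0$ if $\kappa=\infty$, and $\kappa Q(S)\le\bar e$ otherwise.

\emph{Step 3: lengthening the horizon.} Let $\kappa<\infty$. Fix $\theta_0$ such that
\begin{equation}\label{theta}
a_1=f^*(\theta_0),\qquad a_2=g^*(\theta_0),\qquad a_1+a_2=\kappa .
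\end{equation}
Take a test with horizon $T+h$. Apply \eqref{linear} at time $T$, once with $\theta=\theta'=\theta_0$ and once with $\theta=\nabla f(0)$, $\theta'=\nabla g(0)$. This gives $y_1'(T)+\lambda_Ty_2'(T)\ge1\wedge\lambda_T-\ell_h(\lambda_T)$, where
\[
\ell_h(x)=\min\Big\{h(a_1+a_2x),\ 1\wedge x-E\big[1\wedge xe^{s_0\sqrt h\,\mathcal N_1-s_0^2h/2}\big]\Big\}
\]
and $\mathcal N_1$ is standard normal. We have $0\le\ell_h(x)/h\le a_1+a_2x$. For $x\ne1$, Gaussian tails give $\ell_h(x)=o(h)$. By \eqref{dual}, \eqref{value} and dominated convergence,
\begin{equation}\label{right}
\liminf_{h\downarrow0}\frac{J(T+h,v)-J(T,v)}h\ge-\kappa Q(S).
\end{equation}
Together, \eqref{upper}, \eqref{left} and \eqref{right} show that $\partial_TJ(T,v)$ exists and equals $-\bar e=-\kappa Q(S)$.

\emph{Step 4: restarting.} Apply $\bar e=\kappa Q(S)$ to the test frozen at time $t$. We get
\[
E_t^Q\int_t^T\mathfrak e_s\,ds=(T-t)\kappa q_t=E^Q_t\int_t^T\kappa q_s\,ds .
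\]
So $\int_0^\cdot(\mathfrak e-\kappa q)ds$ is a continuous martingale of finite variation, and it vanishes.
\end{proof}

We prepare some consequences of \eqref{law} for $\kappa<\infty$. With \eqref{theta}, the functions
\[
\tilde f(z)=f(z)-\theta_0\cdot z+a_1,\qquad\tilde g(z)=g(z)-\theta_0\cdot z+a_2
\]
are nonnegative. Hence $|\nabla\tilde f|^2\le2L\tilde f$, and Taylor's formula gives
\begin{equation}\label{self}
\tilde f(z')\le2\tilde f(z)+L|z'-z|^2 .
\end{equation}
For $w\in[0,\infty]$, with the convention $\infty\cdot0=0$, put
\[
F_\lambda(w)=\inf_z\Big\{\lambda\tilde g(z)+\tilde f(-\lambda z)+\frac{\lambda w}2|z|^2\Big\}.
\]
Introduce the $Q$-martingale
\begin{equation}\label{N}
N_t=E^Q_t\big[(a_1+a_2\lambda_T)I_{S^c}\big]=\kappa(1-q_t)+a_2(\lambda_t-1).
\end{equation}
The vectors $\sigma$ and $z_2$ do not vanish together, so $w_t=|\sigma_t|/|z_2(t)|\in[0,\infty]$ is well defined. By Lemma \ref{align}, $z_2(t)$ attains the infimum defining $F_{\lambda_t}(w_t)$. Thus \eqref{energy} and \eqref{law} say that
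\begin{equation}\label{NF}
N_t=F_{\lambda_t}(w_t).
\end{equation}

\begin{lemma}\label{finite}
Suppose that $\kappa<\infty$.
\begin{itemize}
\item[(a)] $p_1\le\kappa$, and $y_1$ is a martingale under a measure equivalent to $P$.
\item[(b)] $q_0>0$. For $t<T$, $q_t<1$ and $N_t>0$.
\item[(c)] For each $u>0$ there are $\delta,C>0$ such that $|z_1|\le C$ wherever $N\ge u$ and $|\lambda-1|\le\delta$.
\item[(d)] Let $t_0<T$, $c\in(0,1)$ and $\eps>0$. Suppose that, on $\{t\ge t_0,\ |y_1(t)-c|\le\eps\}$, $|z_1(t)|$ is bounded by a deterministic square integrable function of $t$. If $y_1$ visits $c$ during $[t_0,T]$ with positive probability, then $P(|y_1(T)-c|<\eps)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{law}, $p_1\le\kappa\wedge L|z_1|^2\le\sqrt{\kappa L}\,|z_1|$. Apply Girsanov's theorem to \eqref{underQ}.

(b) If $q_0=0$, then $\mathfrak e=0$. From $p_1=p_2=0$ we get $|\sigma|=s_0$, and then $z_2=0$. This contradicts \eqref{late}.

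On $\{q_t=1\}$ we have $\lambda=1$ and $\nabla H(z_2)=\sigma=0$ after time $t$. So $|z_1|=|z_2|\ge s_0/(2L)$ there. If this event were not null, (a) and (F3) would show that $y_1$ leaves $[0,1]$ with positive probability. Hence $q_t<1$, and $N_t>0$ by \eqref{N}.

(c) Choose $\bar z\ne0$ with $H(\bar z)+\kappa<u/2$. For $\lambda$ near $1$ we have $F_\lambda(w)\le u/2+w|\bar z|^2$. By \eqref{NF}, $w_t\ge u/(2|\bar z|^2)$. Finally $|z_1|\le\lambda s_0/w_t$.

(d) Apply (a) and (F3) at the first visit to $c$ in $[t_0,T]$. Until $y_1$ leaves $(c-\eps,c+\eps)$, its clock is bounded by a constant. With positive probability, a Brownian motion stays within distance less than $\eps$ of its starting point for that long.
\end{proof}

\begin{proposition}\label{unique}
For each $v>0$ the $v$-optimal test is unique, and no test is $v$-optimal for two values of $v$. If $\kappa<\infty$, the $v$-optimal test is not a.s.\ constant on $S$.
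\end{proposition}

\begin{proof}
By \eqref{late}, $z_2$ is not identically zero. So the identity $z_1=-(vm/n)z_2$ determines $v$ from $\xi$.

Let $\xi'$ be another $v$-optimal test. Then $D_0=0$ in \eqref{gap}, so $\beta_1=\beta_2=0$. This means that $\nabla f(z_1')=\nabla f(z_1)$ and $\nabla g(z_2')=\nabla g(z_2)$. Hence both tests have the same $n,m,\lambda,\sigma,p_i$ and $S$, and they agree off $S$. If $\kappa=\infty$, we are done.

Let $\kappa<\infty$. For $t<T$, Lemma \ref{finite}(b) gives $q_t<1$ and $q_t=E_t^Q[\lambda_TI_S]<\lambda_t$. Where $\sigma=0$ we have $p_1+p_2\ge\kappa$, and \eqref{law} would give $q\ge1\wedge\lambda$. So $\sigma\ne0$ a.e. By \eqref{law}, $|z_2'|=|z_2|$, and by Lemma \ref{align} both vectors are nonnegative multiples of $-\sigma$. Thus $z_2'=z_2$ and $\xi'-\xi$ is constant. The constant is zero because $Q(S^c)>0$.

Suppose now that $1-\xi=b$ on $S$ for a constant $b$. Then $y_1(T)\in\{0,b,1\}$. Let $\mathcal C$ be the set of midpoints of consecutive distinct points of $\{0,b,1\}$, and let $3\eps$ be the distance between these two sets. By Lemma \ref{finite}(a),
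\[
|y_1(t)-b|\le1-q_t+\kappa(T-t).
\]
By \eqref{crude} and \eqref{N}, if $t$ is near $T$ and $y_1(t)$ is within $\eps$ of $\mathcal C$, then $\lambda_t$ is near $1$ and $N_t\ge\kappa\eps/2$. So for some $t_0<T$, $z_1$ is bounded at such times $t\ge t_0$, by Lemma \ref{finite}(c). By Lemma \ref{finite}(d), $y_1$ a.s.\ avoids $\mathcal C$ during $[t_0,T]$. But then $y_1(t_0)$ determines $y_1(T)$, contrary to \eqref{late}.
\end{proof}

\subsection{The series criterion}

We first sharpen \eqref{crude}. The next lemma and proposition do not require $\kappa<\infty$.

\begin{lemma}\label{wave}
Let $\eps\in(0,1)$ and $c=\eps^2/128$. There is $h_0>0$ such that a.s., for all $t\in[T-h_0,T)$,
\[
y_1(t)\wedge y_2(t)>\eps\quad\Longrightarrow\quad|\lambda_t-1|\le2\,G^{-1}\Big(\frac c{T-t}\Big).
\]
\end{lemma}

\begin{proof}
Put $w_0=1\wedge(4L)^{-1}$, and choose $h_0<T$ with $4s_0\sqrt{h_0}/\eps<w_0\eps/4$. Fix $t=T-h$ with $0<h\le h_0$, and put $\gamma=\eps/(4h)$. For $y\le2$ define
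\[
\psi(y)=G^{-1}\Big(G(w_0)+\frac\gamma8\Big(y-\frac\eps2\Big)^+\Big),\qquad\varphi(y)=\int_y^2\psi(x)dx .
\]
Then $\psi\le w_0$ is nonincreasing, and $\varphi$ is a decreasing bijection onto $[0,\infty)$ which is $C^1$ and piecewise $C^2$. Moreover,
\begin{equation}\label{profile}
\frac{|\psi'|}\psi\le\frac\gamma{8R(\psi)^2},\qquad\varphi\le2\psi\ \text{ on }[0,2],\qquad\varphi(\eps/4)\ge w_0\eps/4 .
\end{equation}
While $\lambda_s>1$, set
\[
X_s=\varphi^{-1}(\lambda_s-1),\qquad\chi_s=y_2(s)-\gamma(T-s)-X_s .
\]
We claim that $A=\{y_2(t)>\eps,\ \lambda_t>1,\ \chi_t>0\}$ is null. On $A$, let $\tau$ be the first zero of $\chi$ after $t$, or $T$ if there is none.

On $[t,\tau]$ we have $X\le y_2\le1$, so $\lambda\ge1+\varphi(1)>1$. As long as $y_2\ge\eps/4$, \eqref{crude} and the choice of $h_0$ give $\lambda-1<w_0\eps/4$. This implies $y_2\ge X>\eps/4$. By continuity, these inequalities hold on all of $[t,\tau]$. They are incompatible with \eqref{foc} at time $T$. Hence $\tau<T$ and $\chi_\tau=0$.

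On $[t,\tau]$, write $\psi=\psi(X)$ and $R=R(\psi)$. By It\^o's formula,
\[
dX=\nu\cdot dB+\frac{|\psi'|}{2\psi}|\nu|^2ds,\qquad\nu=-\lambda\sigma/\psi .
\]
The volatility of $\chi$ is $\eta=z_2-\nu$. We have $\lambda\le2$ and $L(\lambda-1)^2\le4L\psi^2\le\psi$. So $R_\lambda(\psi)\le2R$ by Lemma \ref{tik}(b). If $|\nu|>4R$, then $|\sigma|>\psi R_\lambda(\psi)$, and \eqref{anti} gives $|z_2|\le2R<|\nu|/2$. In all cases, therefore,
\[
|\nu|^2\le16R^2+4|\eta|^2 .
\]
Since $y_2$ has nonnegative drift, \eqref{profile} shows that the drift of $\chi$ is at least
\[
\gamma-\frac\gamma{16R^2}\big(16R^2+4|\eta|^2\big)\ge-\frac\gamma{4R(1)^2}|\eta|^2 .
\]
By (F4), $A$ is null. So $X_t\ge3\eps/4$ on $\{y_2(t)>\eps,\ \lambda_t>1\}$, and there
\[
\lambda_t-1\le2\psi(3\eps/4)\le2G^{-1}(c/h).
\]
Interchanging $f$ and $g$ replaces $(\xi,v,\lambda,H)$ by $(1-\xi,1/v,1/\lambda,H(-\,\cdot))$ and does not change $R$. So the same bound holds for $1/\lambda_t-1$, and hence for $1-\lambda_t$, on $\{y_1(t)>\eps\}$. Path continuity gives the statement for all $t$ simultaneously.
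\end{proof}

\begin{proposition}\label{pure}
If $\Sigma=\infty$, the $v$-optimal test is nonrandomized.
\end{proposition}

\begin{proof}
Fix $\eps$ and $c$ as in Lemma \ref{wave}. For large $k$ put
\[
h_k=2^{-k},\quad \mathcal I_k=[T-h_k,T-h_{k+1}],\quad u_k=G^{-1}\Big(\frac c{h_k}\Big),\quad\bar u_k=G^{-1}\Big(\frac c{2h_k}\Big),\quad\rho_k=R(\bar u_k).
\]
By Lemma \ref{tik}(c) and the monotonicity of $\rho$, $\sum_k1\wedge(\rho_k^2h_k)=\infty$. Since $wR(w)$ is nondecreasing,
\begin{equation}\label{scales}
\frac c{2h_k}=\int_{u_k}^{\bar u_k}R(w)^2\frac{dw}w\le\frac{\bar u_k^2\rho_k^2}{2u_k^2}.
\end{equation}
Let $A_k$ be the event that $y_1\wedge y_2>\eps$ throughout $\mathcal I_k$ and that $|z_2|<\rho_k/2$ on at least half of $\mathcal I_k$.

On $A_k$, Lemma \ref{wave} gives $|\lambda-1|\le2u_k$ throughout $\mathcal I_k$. For large $k$ this implies $\lambda\ge1/2$ and $L(\lambda-1)^2\le\bar u_k$, so that $R_\lambda(\bar u_k)\ge\rho_k/2$. By \eqref{anti}, $|\sigma|\ge\bar u_k\rho_k/2$ on at least half of $\mathcal I_k$. By \eqref{scales}, the martingale $\lambda$ then accumulates quadratic variation at least $cu_k^2/64$ on $\mathcal I_k$, while its oscillation is at most $4u_k$. By (F3) and Brownian scaling, there is $p>0$, independent of $k$, with
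\[
Q(A_k^c\,|\,\F_{T-h_k})\ge p .
\]
A series of uniformly bounded nonnegative adapted terms diverges a.s.\ if the series of their conditional expectations does. This is L\'evy's extension of the Borel--Cantelli lemma. Hence
\[
\sum_k\big(1\wedge(\rho_k^2h_k)\big)I_{A_k^c}=\infty\quad\text{a.s.}
\]
On $\{\eps<\xi<1-\eps\}$ the first condition in $A_k$ holds for all large $k$. For such $k$, $A_k^c$ implies $\int_{\mathcal I_k}|z_2|^2dt\ge\rho_k^2h_k/16$. So $\int_0^T|z_2|^2dt=\infty$ a.s.\ on this event, which must therefore be null. Let $\eps\downarrow0$.
\end{proof}

For the converse we bound the volatility from above, using the conservation law in the form \eqref{NF}.

\begin{lemma}\label{pressure}
Suppose that $\Sigma<\infty$. Then $\kappa<\infty$. For each $\eps>0$ there are $t_0<T$ and $C$ such that
\[
|z_1(t)|\le C\rho\Big(\frac C{T-t}\Big)\quad\text{on }\{t\ge t_0,\ \eps\le y_1(t)\le1-\eps\}.
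\]
\end{lemma}

\begin{proof}
\emph{Step 1: a change of variable.} By Lemma \ref{tik}(c), $-wG'(w)=R(w)^2=o(G(w))$ as $w\downarrow0$. So $G$ and $R^2$ are $O(w^{-1/4})$. The derivative of $\min_z\{H(z)+\frac w2|z|^2\}$ in $w$ is $R(w)^2/2$. Hence $\kappa<\infty$, and
\[
F(w):=F_1(w)=\frac12\int_0^wR(u)^2du=O(w^{3/4}).
\]
Integration by parts gives $\int_0^wG=wG(w)+2F(w)$. Since $F(w)=o(\int_0^wG)$, we get $F(w)=o(wG(w))$.

Define the decreasing function $\Gamma=G\circ F^{-1}$ on $(0,F(1))$. Direct differentiation gives
\begin{equation}\label{Gamma}
\Gamma'(u)=-\frac2{F^{-1}(u)},\qquad\Gamma''=\frac{(\Gamma')^2}{\rho(\Gamma)^2}.
\end{equation}
In particular $u\Gamma'(u)/\Gamma(u)\to0$ as $u\downarrow0$. So there is $u_0\in(0,F(1))$ such that
\begin{equation}\label{slow}
\Gamma(u/49)\le2\Gamma(u),\qquad\rho(\Gamma(u))^2\le\Gamma(u)/2\qquad(0<u\le u_0).
\end{equation}

\emph{Step 2: the volatility in terms of $N$.} Because $\sigma$ is bounded, $\lambda_T/\lambda_t$ has bounded conditional moments of each positive or negative order. On $\{\frac12\le\lambda_t\le2\}$, H\"older's inequality gives
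\[
|\lambda_t-1|\le E^Q_t\big[|\lambda_T-1|I_{S^c}\big]\le N_t^{3/4}\Big(E_t^Q\Big[\frac{|\lambda_T-1|^4}{(a_1+a_2\lambda_T)^3}\Big]\Big)^{1/4}\le CN_t^{3/4}.
\]
Also $F^{-1}(u)\ge u^{4/3}/C$ for small $u$. Let
\[
\mathcal R=\{t<T,\ \tfrac12\le\lambda\le2,\ 7N<u_0\}.
\]
After decreasing $u_0$, we have $|\lambda-1|\le1/4$ and $L(\lambda-1)^2\le F^{-1}(N/7)$ on $\mathcal R$.

If $\frac12\le\lambda\le2$ and $L(\lambda-1)^2\le w$, then \eqref{self}, used in both directions, gives $F(w)/6\le F_\lambda(w)\le6F(w)$. Since $F_\lambda$ is nondecreasing and $N>0$, \eqref{NF} yields
\[
F^{-1}(N_t/7)<w_t<F^{-1}(7N_t)\quad\text{on }\mathcal R .
\]
Now $|z_1|=\lambda R_\lambda(w_t)$, so Lemma \ref{tik}(a),(b) gives
\begin{equation}\label{sandwich}
\tfrac14\rho(\Gamma(7N))\le|z_1|\le4\rho(\Gamma(N/7))\quad\text{on }\mathcal R .
\end{equation}

\emph{Step 3: a barrier.} Put $M=\max\{128,T\Gamma(u_0)\}$ and fix $\delta\in(0,u_0)$. While $7N+\delta<F(1)$, set
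\[
\Pi_s=\Gamma(7N_s+\delta)\le\Gamma(\delta),\qquad\chi_s=\log(T-s)+\log\Pi_s+y_1(s).
\]
Fix $t<T$ and consider
\[
A=\{\tfrac12\le\lambda_t\le2,\ 7N_t+\delta<u_0,\ \chi_t>1+\log M\}.
\]
On $A$, let $\tau$ be the first time after $t$ at which $\chi=1+\log M$. Since $\Pi$ is bounded, $\tau<T$. On $[t,\tau)$ we have $\Pi_s>M/(T-s)\ge\Gamma(u_0)$, so $7N+\delta<u_0$. By continuity and Step 2, $\lambda$ cannot leave $[\frac34,\frac54]$. The process therefore remains in $\mathcal R$.

Let $\nu$ be the volatility of $\log\Pi$. Since $N$ is a martingale, \eqref{Gamma} and \eqref{slow} show that $\log\Pi$ has drift
\[
\Big(\frac\Pi{2\rho(\Pi)^2}-\frac12\Big)|\nu|^2\ge\frac\Pi{4\rho(\Pi)^2}|\nu|^2 .
\]
The volatility of $\chi$ is $\eta=\nu+z_1$. By \eqref{sandwich},
\[
|\nu|^2\ge\tfrac12|z_1|^2-|\eta|^2\ge\rho(\Pi)^2/32-|\eta|^2 .
\]
As $p_1\ge0$, the drift of $\chi$ on $[t,\tau)$ is at least
\[
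-\frac1{T-s}+\frac{\Pi_s}{128}-\frac{\Gamma(\delta)}{4R(1)^2}|\eta|^2\ge-\frac{\Gamma(\delta)}{4R(1)^2}|\eta|^2 .
\]
By (F4), $A$ is null. Letting $\delta\downarrow0$ gives $\Gamma(7N_t)\le3M/(T-t)$ on $\mathcal R$. By \eqref{slow} and \eqref{sandwich},
\[
|z_1(t)|\le4\rho\big(6M/(T-t)\big)\quad\text{on }\mathcal R .
\]

Finally, on the set in the statement, \eqref{crude} makes $\lambda$ as close to $1$ as we wish by the choice of $t_0$. On this set, either we are in $\mathcal R$, or $7N\ge u_0$ and Lemma \ref{finite}(c) bounds $|z_1|$ by a constant.
\end{proof}

\begin{proposition}\label{random}
If $\Sigma<\infty$, the law of the $v$-optimal test has support $[0,1]$.
\end{proposition}

\begin{proof}
The bound in Lemma \ref{pressure} is square integrable by Lemma \ref{tik}(c). If $\xi$ were nonrandomized, then by \eqref{late} the process $y_1$ would visit $1/2$ with positive probability after any given $t_0<T$. This contradicts Lemma \ref{finite}(d). So $P(0<\xi<1)>0$.

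Fix $c\in(0,1)$. Choose $\eps$ such that $3\eps<c<1-3\eps$ and $P(3\eps<\xi<1-3\eps)>0$. Consider only times $t\ge t_0$, with $t_0$ near $T$. By \eqref{crude}, \eqref{N} and Lemma \ref{finite}(c), $|z_1|\le C$ wherever $y_1\in[\eps,1-\eps]$ and $q\le1/2$.

Suppose that $y_1(t)\in[2\eps,1-2\eps]$ and $q_t\le1/4$. By Doob's inequality, $q$ stays below $1/2$ on $[t,T]$ with conditional $Q$-probability at least $1/2$. In that case $S$ does not occur, so $y_1$ leaves $[\eps,1-\eps]$, with bounded drift and volatility up to the exit time. This has conditional probability at most $C(T-t)/\eps^2$, a contradiction for $t_0$ near $T$.

Hence $\mathfrak e=\kappa q>\kappa/4$ wherever $y_1\in[2\eps,1-2\eps]$. Since $\mathfrak e\le C(|z_1|+|z_1|^2)$ there, $|z_1|$ is bounded away from zero. Choose $t\in[t_0,T)$ with $P(3\eps<y_1(t)<1-3\eps)>0$. By Lemma \ref{finite}(a) and (F3), $y_1$ visits $c$ during $[t,T]$ with positive probability. Lemmas \ref{finite}(d) and \ref{pressure} now show that $y_1(T)=1-\xi$ charges every neighbourhood of $c$.
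\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Existence and uniqueness of $\xi^*$ and $v$ follow from Lemma \ref{nplemma} and Proposition \ref{unique}. Part (i) follows from Propositions \ref{cons} and \ref{unique} and Lemma \ref{finite}(b). Part (ii) consists of Propositions \ref{pure} and \ref{random}. It remains to prove (iii). The lower limit there is nonnegative by convexity.

\emph{Case} 1: the lower limit is zero. Since $f$ and $g$ have linear minorants, there are $\zeta_j\in\R^d$ with $|\zeta_j|\to\infty$ and
\[
\delta_j=\big(|g(\zeta_j)|+|f(-\zeta_j)|\big)/|\zeta_j|^2\to0 .
\]
By the first inequality in \eqref{twosided} and by (F2), $\E_f$ and $\E_g$ are Lipschitz on the set of tests for the norm of $L^r$, for some $r<\infty$. By convexity, $\E_g[(1-\delta)\xi^*]\le(1-\delta)\pi_0$. Take $\delta$ small and then $t<T$ near $T$. The test $\eta=(1-\delta)E_t[\xi^*]$ then has $\E_g[\eta]<\pi_0$, and its objective value is as close to the optimum as we wish.

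Fix $\ell>0$, and let $j$ be so large that $t+\ell/|\zeta_j|^2\le T$. Let $\tau_j$ be the first time $s\ge t$ at which $\eta+\zeta_j\cdot(W_s-W_t)\in\{0,1\}$, capped at $t+\ell/|\zeta_j|^2$. Let $\eta_j$ be the value of this process at $\tau_j$. Solving the BSDE forward from $t$ gives
\[
\E_g[\eta_j-g(\zeta_j)(\tau_j-t)]=\E_g[\eta].
\]
So $|\E_g[\eta_j]-\E_g[\eta]|\le\ell\delta_j$. Likewise $|\E_f[1-\eta_j]-\E_f[1-\eta]|\le\ell\delta_j$. The mean exit time of a Brownian motion from $(0,1)$ is at most $1/4$, so $P(0<\eta_j<1)\le1/(4\ell)$. Taking first $\ell$ and then $j$ large, the nonrandomized test $I_{\{\eta_j=1\}}\le\eta_j$ is feasible and nearly optimal.

\emph{Case} 2: the lower limit is positive. Then $H(z)\ge|z|^2/C-C$. So $R$ is bounded, the terms of $\Sigma$ are $O(k^{-2})$, and $\xi^*$ is randomized by (ii).

Let $\xi'$ be any nonrandomized test. Put $U=y_1'+y_2'-1$ and $\zeta=z_1'+z_2'$, so that $|U|\le1$ and $U_T=0$. Under the measure with drift $\theta_0$, the process $U$ has volatility $\zeta$. By \eqref{self}, its drift satisfies
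\[
\kappa-\tilde f(z_1')-\tilde g(z_2')\le\kappa-\tfrac12\big(H(z_2')+\kappa\big)+\tfrac L2|\zeta|^2 .
\]
It\^o's formula for $-e^{-LU}$ therefore gives $E^{\theta_0}_t\int_t^T|z_2'|^2ds\le C(|U_t|+T-t)$. The process $y_2'(1-y_2')$ vanishes at $T$, and its drift is bounded in absolute value by $C(1+|z_2'|^2)$. Consequently
\begin{equation}\label{puregap}
y_2'(t)\big(1-y_2'(t)\big)\le C\big(|y_1'(t)+y_2'(t)-1|+T-t\big),
\end{equation}
with $C$ independent of $t$ and $\xi'$.

Suppose that feasible nonrandomized tests $\xi^j$ approach the optimal value. Let $D^j$ be the supermartingales \eqref{gap} comparing them with $\xi^*$. Then $D^j_0\to0$. For fixed $t<T$ it follows that $D_t^j\to0$ a.s.\ along a subsequence. So for almost every frozen path, the frozen tests form a minimizing sequence for $J(T-t,\lambda_t)$. By lower semicontinuity and Proposition \ref{unique}, their only weak$^*$ cluster point is the frozen $\xi^*$. Each of the two error terms is lower semicontinuous, and their weighted sum converges to its value at this point. Hence $y_i^j(t)\to y_i(t)$ a.s., for $i=1,2$.

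Thus \eqref{puregap} also holds for $\xi^*$. Letting $t\uparrow T$ gives $\xi^*(1-\xi^*)=0$, a contradiction.
\end{proof}

\section{Applications}

\subsection{Testing against an ambiguous drift}

Let $d=1$ and $g=0$, so that the null hypothesis is Wiener measure. For $\mu>0$ take $f(z)=\mu z+\phi(z)$. Then $H(z)=\phi(z)-\mu z$. Consider
\[
\phi_1(z)=\sqrt{1+z^2}-1,\qquad\phi_2(z)=\log\cosh z,\qquad\phi_3(z)=z^2/2 .
\]
Both $\phi_1$ and $\phi_2$ admit exactly the drifts in $[\mu-1,\mu+1]$, with bounded penalties. The function $\phi_3$ corresponds to the relative entropy penalty.

\begin{proposition}
For $\phi_1$ and $\phi_2$, the problem is in regime I if $\mu>1$ and in regime III if $0<\mu<1$. For $\mu=1$ it is in regime II for $\phi_1$ and in regime III for $\phi_2$. For $\phi_3$ it is in regime IV.
\end{proposition}

\begin{proof}
The claim for $\phi_3$ is immediate. For $\phi_1$ and $\phi_2$, $H$ has at most linear growth. If $\mu>1$, it is unbounded below. If $\mu<1$, it has a minimizer, so $R$ is bounded and $\Sigma<\infty$.

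Let $\mu=1$, and note that $-H'(R(w))=wR(w)$. For $\phi_1$ we have $\kappa=1$ and $-H'(z)\sim1/(2z^2)$. So $r_k$ is of order $2^{k/3}$, and $\Sigma=\infty$. For $\phi_2$ we have $-H'(z)\sim2e^{-2z}$. So $r_k$ is of order $k$, and $\Sigma<\infty$.
\end{proof}

In particular, the sets of admissible drifts do not determine whether the optimal test randomizes.

To locate the border between regimes II and III, let $\beta>1$ and define $H$ by $H(0)=0$ and $H'(z)=-\exp(-(\log(z\vee e))^\beta)$. The generators $g=0$ and $f(z)=H(-z)$ satisfy Assumption \ref{ass}, and $\kappa<\infty$.

\begin{proposition}
For these generators, the optimal test is nonrandomized if and only if $\beta\le2$.
\end{proposition}

\begin{proof}
For small $w$, $x=\log R(w)$ satisfies $\log(1/w)=x+x^\beta$. So $G(w)$ is of order $e^{2x}x^{\beta-1}$. Therefore $\int_0R^4G^{-2}dw/w$ converges together with $\int^\infty x^{1-\beta}dx$. Apply Theorem \ref{main}(ii) and the proof of Lemma \ref{tik}(c).
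\end{proof}

\subsection{Digital contracts for raising capital}

An agent sells a claim $\eta$ with $0\le\eta\le1$ at the price $E^\mu[\eta]$, where $\mu\in\R^d$, and must collect at least $\alpha\in(0,1)$. The agent solves
\begin{equation}\label{fund}
\left\{\begin{aligned}\inf_{0\le\eta\le1}&\ \E_f[\eta]\\ s.t.&\ E^\mu[\eta]\ge\alpha .\end{aligned}\right.
\end{equation}
This is the fundraising problem of \cite[Section 3.2]{lsx} with linear utility. With $\xi=1-\eta$, it is also the partial hedging problem for a unit liability. Without ambiguity, the classical Neyman--Pearson lemma gives a digital solution, as in F\"ollmer and Leukert \cite{fl}.

\begin{proposition}
Let $f:\R^d\to\R$ be convex with Lipschitz gradient, $f(0)=0$ and $\nabla f(0)\ne\mu$. Problem \eqref{fund} has a unique solution $\eta^*$. It is a digital claim if and only if $\Sigma=\infty$ for $H(z)=\mu\cdot z+f(-z)$. In particular:
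\begin{itemize}
\item[(i)] if $f^*(\mu)=\infty$, then $\eta^*$ is digital;
\item[(ii)] if $\mu\in\nabla f(\R^d)$, the law of $\eta^*$ has support $[0,1]$;
\item[(iii)] if $f$ is strongly convex, the infimum over digital claims is strictly larger than $\E_f[\eta^*]$.
\end{itemize}
\end{proposition}

\begin{proof}
Apply Theorem \ref{main} with $g(z)=\mu\cdot z$, $\xi=1-\eta$ and $\pi_0=1-\alpha$. Here $\kappa=f^*(\mu)$, which gives (i). In case (ii), $H$ has a minimizer, so $R$ is bounded and $\Sigma<\infty$. In case (iii), $\liminf_{|z|\to\infty}H(z)/|z|^2>0$.
\end{proof}

\end{document}
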